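# Rényi Differential Privacy in the Shuffle Model: Sharp Amplification for Every Dataset, Group Size and Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shuffling $n$ records before applying adaptively chosen $\epsilon_0$-locally private randomizers amplifies privacy. Chen, Cao and Ge state that the output is approximately $(\lambda,2e^{\epsilon_0}\lambda/(n-1))$-Rényi differentially private. That is a worst-case upper bound for one changed record, and it has no error term. We replace it by matching upper and lower bounds that hold for every pair of datasets, every class of $\epsilon_0$-private randomizers and every order $\lambda\ge2$. The largest Rényi divergence that an adaptive process can produce is given by an optimization over one randomizer and one function of a single message. If the datasets differ in $k$ records, the error is $O(n^{-1/6})$ times the worst-case scale $\min\{k,\lambda k^2/n\}$, with a constant that depends only on $\epsilon_0$. Thus adaptivity gains nothing to first order, and the optimal group privacy is determined for all $1\le k\le n$ and $\lambda\ge2$. We also find the optimal parameter of approximate Gaussian privacy for each pair of datasets. The proofs use matrix scaling in place of a reduction to clones.

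**Keywords:** Rényi differential privacy, shuffle model, privacy amplification, group privacy, permanents

## 1 Introduction

Rényi differential privacy (RDP) [1] adds up under composition, which makes it the usual way to account for iterative algorithms. In the shuffle model [2, 3], each record passes through a randomizer satisfying local differential privacy (LDP), and a secret permutation hides which record produced which message.

Erlingsson et al. [2] and Girgis et al. [4] gave the first RDP bounds in this model. The clone reduction of Feldman, McMillan and Talwar [5] leads to the optimal rate $O(e^{\epsilon_0}\lambda/n)$ in a range of orders [6]. Chen, Cao and Ge [7] applied a normal approximation to that reduction. Their Theorem 2 and Corollary 2 give approximate $2e^{\epsilon_0/2}/\sqrt{n-1}$-Gaussian differential privacy (GDP) and approximate $(\lambda,2e^{\epsilon_0}\lambda/(n-1))$-RDP.

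Finer results are known for one fixed randomizer and one changed record. The privacy blanket [8] is the best decomposition-based bound [9]. Takagi and Liew [10] use it to place the privacy profile between two asymptotic expressions, which need not agree. The work closest to ours is by Shvets [11], who found the exact constant as a function of the dataset for binary records and a finite output alphabet, in the central limit range.

These results do not determine the privacy loss of an adaptive process on a given pair of datasets. They are also not sharp for large groups of changed records, or for orders comparable with $n$.

We treat all of these cases with one formula (Theorem 1). It says that an adversary loses nothing to first order by fixing one randomizer in advance and using a statistic of the form $\prod_t g(z_t)$. The number of distinct records is unrestricted. When $\lambda k\ll n$, the formula reduces to a quadratic problem, whose value is also the square of the optimal approximate GDP parameter (Theorem 2). Table 1 compares the settings.

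| Method | Adaptive | Datasets | Changed records | Leading constant |
|---|---|---|---|---|
| Girgis et al. [4] | no | worst case | 1 | bounds |
| Feldman et al. [5, 6] | yes | worst case | 1 | upper bound |
| Chen et al. [7] | yes | worst case | 1 | approximate upper bound |
| Takagi and Liew [10] | no | worst case | 1 | sharp for some randomizers |
| Shvets [11] | no | given binary pair | 1 | sharp in the central limit range |
| This work | yes | every pair | $1\le k\le n$ | sharp at all orders $\lambda\ge2$ |

*Table 1. Scope of amplification results.*

The likelihood of a transcript is a permanent, which we approximate by Sinkhorn scaling [12]. Related asymptotics for permanents and permutation mixtures appear in [13, 14, 15]. What we need is that the error of the approximation changes by only $O(1/n)$ when one record changes. To handle adaptivity we borrow the follow-the-leader telescoping argument from online learning [16], and PAC-Bayesian chaining in the spirit of [17].

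## 2 Preliminaries and Notations

Fix any $\epsilon_0>0$ and put $\gamma=e^{\epsilon_0}$. **Every constant $C$, and every constant in $O(\cdot)$, depends only on $\epsilon_0$.** We write $Pg=\int g\,dP$. Output spaces are standard Borel. The proofs for Section 3 are in the appendix.

**Definition 1 (Local differential privacy).** A randomizer $R$ assigns an output law $R_x$ to each record $x$ in a domain $\mathcal D$. It is $\epsilon_0$-LDP if $R_x\le\gamma R_y$ for all $x,y\in\mathcal D$.

**Definition 2 (Rényi divergence and privacy profile).** For equivalent laws $P,P'$, let $L=\log(dP/dP')$. For $\lambda>1$ and $\epsilon\ge0$, set
$$D^\lambda(P\|P')=\frac{\log Pe^{(\lambda-1)L}}{\lambda-1},\qquad \delta(\epsilon;P,P')=P(1-e^{\epsilon-L})_+ .$$

Let $\delta_G(\epsilon;V)$ be the profile of the pair $N(\sqrt V,1),N(0,1)$. A mechanism is $\sqrt V$-GDP if its profile on all neighbouring datasets is at most $\delta_G(\cdot;V)$. This implies $(\lambda,\lambda V/2)$-RDP for every $\lambda>1$ [18].

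Let $\mathcal F$ be a nonempty class of $\epsilon_0$-LDP randomizers on $\mathcal D$. We allow public coins, so we assume that $\mathcal F$ is closed under *public mixtures*. Such a mixture draws an index $j$ from a finite set, independently of the record, and outputs $j$ together with the output of some $R^j\in\mathcal F$. Examples are the class of all $\epsilon_0$-LDP randomizers and the class generated by a single randomizer.

**Definition 3 (Shuffled $\mathcal F$-process).** On input $(x_1,\dots,x_n)$, draw a uniform permutation $\sigma$. For $t=1,\dots,n$, choose $R^{(t)}\in\mathcal F$ as a measurable function of $z_1,\dots,z_{t-1}$, and draw $z_t\sim R^{(t)}_{x_{\sigma(t)}}$. Output $(z_1,\dots,z_n)$.

When $\mathcal F$ contains all $\epsilon_0$-LDP randomizers, this is the shuffled adaptive process of [5, 7].

Throughout, $X^0=(x_i^0)_{i\le n}$ and $X^1=(x_i^1)_{i\le n}$ are datasets that differ in at most $k$ positions, where $1\le k\le n$. The two output laws are $P^0$ and $P^1$. The optimal guarantees for this pair are
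$$\epsilon_{\mathcal F}(\lambda)=\sup D^\lambda(P^0\|P^1),\qquad \delta_{\mathcal F}(\epsilon)=\sup\delta(\epsilon;P^0,P^1),$$
with suprema over all shuffled $\mathcal F$-processes. Let $\epsilon^{n,k}_{\mathcal F}(\lambda)$ be the supremum of $\epsilon_{\mathcal F}(\lambda)$ over all such pairs. This is the optimal RDP parameter for groups of size $k$, and $k=1$ is ordinary RDP.

## 3 Privacy amplification by shuffling based on matrix scaling

### 3.1 The RDP Bound at Every Order

Call $g$ a *test* if it is a positive function of one message and $\log g$ is bounded. Put $\|g\|_{s,x}=(R_xg^s)^{1/s}$ and $\beta=1-1/\lambda$. Define
$$\Psi_\lambda=\sup_{R\in\mathcal F}\ \sup_{g}\ \sum_{i=1}^n\log\frac{\|g\|_{\beta,x_i^0}}{\|g\|_{1,x_i^1}}. \tag{1}$$
This expression involves no permutation and no adaptivity.

**Theorem 1.** For every class $\mathcal F$, every pair $X^0,X^1$ as above and every $\lambda\ge2$,
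$$\Psi_\lambda\ \le\ \epsilon_{\mathcal F}(\lambda)\ \le\ \Psi_\lambda+Cn^{-1/6}\min\Big\{k,\frac{\lambda k^2}{n}\Big\}.$$
The lower bound holds for all $\lambda>1$, and already for processes that use the same randomizer in every round.

Since (1) is a sum over records, the worst pair of datasets can be read off. Define
$$W_{n,k}(\lambda)=\sup_{R\in\mathcal F,\ g}\ \sup_{x,x',y\in\mathcal D}\left\{k\log\frac{\|g\|_{\beta,x}}{\|g\|_{1,x'}}+(n-k)\log\frac{\|g\|_{\beta,y}}{\|g\|_{1,y}}\right\}.$$
Let $\tau_{\mathcal F}$ be the supremum of the total variation distance between $R_x$ and $R_{x'}$ over $R\in\mathcal F$ and $x,x'\in\mathcal D$. For the class of all $\epsilon_0$-LDP randomizers it is $\tanh(\epsilon_0/2)$.

**Corollary 1.** If $\tau_{\mathcal F}>0$, then for all $1\le k\le n$ and $\lambda\ge2$,
$$W_{n,k}(\lambda)\le\epsilon^{n,k}_{\mathcal F}(\lambda)\le\big(1+C\tau_{\mathcal F}^{-2}n^{-1/6}\big)W_{n,k}(\lambda).$$

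### 3.2 The Asymptotic RDP and GDP Bounds

For $\lambda k\ll n$, it is enough to use nearly constant tests in (1). With $\phi$ ranging over bounded functions of one message, define
$$\mathcal I(R)=\sup_\phi\sum_{i=1}^n\Big[2\big(R_{x_i^0}\phi-R_{x_i^1}\phi\big)-\operatorname{Var}_{R_{x_i^0}}\phi\Big],\qquad \mathcal I=\sup_{R\in\mathcal F}\mathcal I(R). \tag{2}$$

**Lemma 1.** Let $\kappa=(\gamma-1)^2\max\{1/\gamma,\ 2/(\gamma+2)\}$. Then $\mathcal I\le\kappa k^2/n$. If $|\mathcal D|\ge3$, some $\epsilon_0$-LDP randomizer and some pair of datasets have $\mathcal I(R)\ge\kappa k^2/(n+(\gamma-1)k)$.

**Theorem 2.** For every class $\mathcal F$ and every pair $X^0,X^1$ as above, the following hold.

(a) For all $\lambda>1$, both $\epsilon_{\mathcal F}(\lambda)$ and $\Psi_\lambda$ equal
$$\frac{\lambda\mathcal I}{2}+O\left(\frac{\lambda k^2}{n}\Big(\frac{\lambda k}{n}+\frac1{\sqrt n}\Big)\right).$$

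(b) If $k\le\sqrt n$, then $|\delta_{\mathcal F}(\epsilon)-\delta_G(\epsilon;\mathcal I)|\le Ckn^{-2/3}$ for all $\epsilon\ge0$.

Part (b) makes "approximately $\sqrt{\mathcal I}$-GDP" precise. Its error is smaller by a factor $n^{-1/6}$ than the scale $k/\sqrt n$ of the GDP parameter.

**Corollary 2.** Let $\mathcal F$ contain all $\epsilon_0$-LDP randomizers, and let $|\mathcal D|\ge3$. Then for $\lambda>1$,
$$\epsilon^{n,k}_{\mathcal F}(\lambda)=\frac{\lambda k^2}{2n}\Big(\kappa+O\big(\lambda k/n+n^{-1/2}\big)\Big).$$
For $k\le\sqrt n$, every pair also satisfies $\delta_{\mathcal F}(\epsilon)\le\delta_G(\epsilon;\kappa k^2/n)+Ckn^{-2/3}$.

### 3.3 Comparison of RDP Bounds under the Shuffle Model

**One record and a fixed order.** In this special case the coefficient of $\lambda/n$ is $\kappa/2$. This is less than half the coefficient $2\gamma$ of [7] for every $\epsilon_0$. It is also below the Gaussian-limit coefficient $(\gamma-1)^2/(\gamma+1)$ of the stronger clone pair, which the corrected version of [6] establishes for a restricted class of randomizers. For $\gamma\le2$ it matches the lower bound of [4].

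**Large orders.** In $W_{n,1}$, take binary randomized response with $y=x$, and let $g$ tend to the indicator of the likelier answer on $x$. This gives
$$W_{n,1}(\lambda)\ge\epsilon_0-\frac{n\log(1+1/\gamma)}{\lambda-1}.$$
At $\lambda=1+2n/(\gamma\epsilon_0)$ the right side is at least $\epsilon_0/2$, whereas $2\gamma\lambda/(n-1)\to4/\epsilon_0$. So for $\epsilon_0>2\sqrt2$, the RDP approximation in [7] is not uniform in $\lambda$, and its GDP statement cannot be made exact. Theorem 1 remains sharp at these orders.

**Dependence on the data.** For binary records, one randomizer and $k=1$, $n\mathcal I(R)$ is the fixed-composition Fisher constant of [11], which has sharper remainders in that case.

For a larger alphabet, take $q$-ary randomized response, and let $X^0$ contain each symbol equally often. Put $\omega=(\gamma-1)/(\gamma+q-1)$. If $\phi$ sums to zero, then $R_x\phi=\omega\phi(x)$, and the variances in (2) add up to $n(1-\omega^2)\|\phi\|_2^2/q$. Writing $N^0,N^1$ for the histograms of the datasets, we obtain
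$$\mathcal I(R)=\frac{(\gamma-1)^2}{(2\gamma+q-2)\,n}\,\|N^0-N^1\|_2^2 .$$
If the $k$ changes involve $2k$ different symbols, the squared norm is $2k$. For fixed $k$ and $\lambda$, the leading term is then linear in $k$, while generic group privacy gives $k^2$.

## 4 Application

Shuffled noisy stochastic gradient descent [7, Algorithm 1] splits the data into $m$ blocks and visits them in a fresh random order in each of $T$ epochs. We regard each block as one record. We assume that each noisy update, as a function of the whole block, is a randomizer in $\mathcal F$.

**Theorem 3.** Suppose that two datasets differ in at most $k$ blocks. Consider all $T$-epoch algorithms in which each epoch is a shuffled $\mathcal F$-process chosen from the earlier outputs. For $\lambda\ge2$, the supremum of their Rényi divergences lies between
$$T\Psi_\lambda\quad\text{and}\quad T\Psi_\lambda+CTm^{-1/6}\min\{k,\lambda k^2/m\},$$
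where $\Psi_\lambda$ is computed with $n=m$.

*Proof.* Let $L_j$ be the conditional privacy loss of epoch $j$. Under the first dataset, the conditional mean of $e^{(\lambda-1)L_j}$ given the earlier epochs is at most $e^{(\lambda-1)\epsilon_{\mathcal F}(\lambda)}$. As in [1], the total divergence is therefore at most $T\epsilon_{\mathcal F}(\lambda)$. Independent repetitions of one process multiply its divergence by $T$, so the supremum equals $T\epsilon_{\mathcal F}(\lambda)$. Now apply Theorem 1. ∎

## 5 Conclusion

An optimization over a single message determines the Rényi privacy of adaptive shuffling to first order, for all datasets, group sizes and orders $\lambda\ge2$. There are two limitations. We have not computed $C$, so the upper bounds are results for fixed $\epsilon_0$ and large $n$, and do not yet give a numerical accountant. Also, the error in Theorem 1 is measured against the worst-case scale, so it is only an additive guarantee for pairs whose divergence is far below that scale.

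## A Appendix

Let $\mathcal X$ be the finite set of records that occur in $X^0$ or $X^1$, and let $\Delta$ be the probability simplex on $\mathcal X$. Products of vectors are coordinatewise. The norm $\|\cdot\|$ is the $\ell_1$ norm of a vector, or the total mass of the absolute value of a signed measure. Let $\pi_0,\pi_1\in\Delta$ be the empirical distributions of the two datasets, and put
$$\alpha=k/n\ge1/n,\qquad d=\pi_0-\pi_1,\qquad\text{so that }\|d\|\le2\alpha .$$

Besides Pinsker's inequality and the chain rule for KL divergence, we use three standard facts.

**Fact 1 (Gibbs principle).** For bounded $Y$, $\log Pe^Y=\max_\nu\{\nu Y-\mathrm{KL}(\nu\|P)\}$. The maximizer is $\nu\propto e^YP$.

**Fact 2.** Let $Y$ take values in an interval of length $b$. Put $a(s)=s^{-1}\log\mathbb Ee^{sY}$ and $a(0)=\mathbb EY$. For all real $s$,
$$0\le a'(s)\le b^2/8,\qquad a'(s)=\tfrac12\operatorname{Var}Y+O(|s|b^3).$$
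Indeed, if $\Lambda$ is the cumulant generating function, then $a'(s)=\int_0^1u\Lambda''(us)\,du$, with $0\le\Lambda''\le b^2/4$ and $|\Lambda'''|\le b^3$.

**Fact 3 (Birkhoff [19]).** For positive vectors, let $d_H(a,b)=\max_{l,l'}\log\frac{a_lb_{l'}}{a_{l'}b_l}$. If a rectangular matrix $M$ has entries in $[1,\gamma]$, then $d_H(Ma,Mb)\le\tanh(\epsilon_0/2)\,d_H(a,b)$.

### A.1 Matrix scaling and permanents

Let $\mathcal K$ be the set of $f\in[1/\gamma,\gamma]^{\mathcal X}$ with $f(x)\le\gamma f(y)$ for all $x,y$. For $p\in\Delta$ and a probability measure $\mu$ on $\mathcal K$, put
$$h_{p,\mu}=\int\frac{f}{\langle p,f\rangle}\,d\mu(f)\in[1/\gamma,\gamma]^{\mathcal X},\qquad S_\mu p=p\,h_{p,\mu}\in\Delta .$$
The derivative of $S_\mu$ is
$$DS_\mu(p)v=h_{p,\mu}v-p\int\frac{f\,\langle v,f\rangle}{\langle p,f\rangle^2}\,d\mu. \tag{3}$$
These expressions are linear in $\mu$. Since $\langle p,f\rangle\ge1/\gamma$, they are bounded by $C\|\mu\|$ and are $C\|\mu\|$-Lipschitz in $p$, also for signed $\mu$. Here $h$ carries the maximum norm and $DS$ carries the $\ell_1$ operator norm.

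**Lemma A.1.**

(i) For $\pi\in\Delta$, there is a unique $p=p(\pi,\mu)\in\Delta$ with $S_\mu p=\pi$. It minimizes $\int\log\langle p,f\rangle\,d\mu+\mathrm{KL}(\pi\|p)$ among distributions with the same support as $\pi$. Denote the minimum by $\Gamma(\pi,\mu)$.

(ii) On vectors with sum zero, $DS_\mu(p)$ is invertible, and its inverse has norm at most $2\gamma^2$. Moreover, $\|p-p'\|\le2\gamma^2\|S_\mu p-S_\mu p'\|$ on $\Delta$.

(iii) Along a line segment in $(\pi,\mu)$, the function $\Gamma$ is continuous, and at interior points
$$\dot\Gamma=\langle\dot\pi,\log h_{p,\mu}\rangle+\int\log\langle p,f\rangle\,d\dot\mu,\qquad p=p(\pi,\mu).$$

(iv) For $f\in\mathcal K$, the quantity $\log\dfrac{\langle p(\pi_0,\mu),f\rangle}{\langle p(\pi_1,\mu),f\rangle}$ is $O(\alpha)$ and is $C\alpha$-Lipschitz in $\mu$.

*Proof.* (i) The map $S_\mu$ preserves supports. On the support of $\pi$, write $p\propto\pi e^w$. The objective becomes $\int\log\langle\pi e^w,f\rangle\,d\mu-\langle\pi,w\rangle$. Modulo constants, this is strictly convex and coercive in $w$. Its gradient is $S_\mu p-\pi$.

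(ii) Write $h=h_{p,\mu}$ and $\pi=hp$. The kernel
$$N(x,y)=\frac1{h(x)}\int\frac{f(x)\,p(y)f(y)}{\langle p,f\rangle^2}\,d\mu$$
is stochastic, has $\pi N=\pi$, and satisfies $N(x,y)\ge p(y)/\gamma$. Hence $\|wN\|\le(1-1/\gamma)\|w\|$ whenever $w$ has sum zero.

Given $v$ with sum zero, write $hv=w+c\pi$, where $w$ has sum zero. By (3), $DS_\mu(p)v=w-wN$, which has sum zero and norm at least $\|w\|/\gamma$. Since $v=w/h+cp$ has sum zero, $|c|\le\gamma\|w\|$, and so $\|v\|\le2\gamma\|w\|$. This bounds the inverse.

Thus $S_\mu$ is a continuous bijection of the compact set $\Delta$ and a local diffeomorphism of the affine hull at each point of $\Delta$. Its inverse is therefore smooth, and integrating along a segment gives the Lipschitz bound.

(iii) We have $\Gamma=\int\log\langle p,f\rangle\,d\mu+\langle\pi,\log h_{p,\mu}\rangle$, which is continuous. In the interior of a segment the support of $\pi$ is constant. The formula then follows from the envelope theorem and $\pi/p=h_{p,\mu}$.

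(iv) The first claim follows from (ii). Along a segment in $\mu$ with $\pi$ fixed, $\dot p=-[DS_\mu(p)]^{-1}S_{\dot\mu}p$. This vector is $O(\|\dot\mu\|)$ and is $C\|\dot\mu\|$-Lipschitz in $p$, hence in $\pi$. So the values of $\langle\dot p,f\rangle/\langle p,f\rangle$ at $\pi_0$ and $\pi_1$ differ by at most $C\alpha\|\dot\mu\|$. ∎

The next lemma says that the matrix of permanental minors has nearly rank one.

**Lemma A.2.** Let $M$ be a positive $n\times n$ matrix in which the entries of each row are within a factor $\gamma$ of one another. Let $Z(t;i)$ be its permanent after deleting row $t$ and column $i$. Then for all $s,t,i,j$,
$$\left|\log\frac{Z(t;i)Z(s;j)}{Z(s;i)Z(t;j)}\right|\le\frac Cn .$$

*Proof.* Let $\Theta_n$ be the supremum of the left side. Rescaling rows does not change the ratio, so assume that all entries lie in $[1,\gamma]$. Replacing one row or column by another then changes a permanent by a factor of at most $\gamma$. In particular, $\Theta_n\le2\epsilon_0$.

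Let $n\ge4$, $s\ne t$ and $i\ne j$. Let $Y(i,l)$ be the permanent after deleting rows $s,t$ and columns $i,l$. Then
$$Z(t;i)=\sum_{l\ne i}M_{sl}Y(i,l),\qquad Z(s;i)=\sum_{l\ne i}M_{tl}Y(i,l),$$
and likewise with $j$ in place of $i$. The terms of each sum are within a factor $\gamma^2$ of one another. Restricting all four sums to $l\notin\{i,j\}$ therefore changes the logarithm of the ratio by at most $2\gamma^2/(n-2)$.

Put $a_l=Y(i,l)$ and $b_l=Y(j,l)$ for $l\notin\{i,j\}$. By Fact 3, applied to rows $s$ and $t$, the logarithm of the restricted ratio has absolute value at most $\tanh(\epsilon_0/2)\,d_H(a,b)$.

Let $Z'(u;l)$ denote the minors of the matrix with rows $s,t$ and columns $i,j$ deleted. Expanding along column $j$ and column $i$ respectively gives
$$a_l=\sum_{u\ne s,t}M_{uj}Z'(u;l),\qquad b_l=\sum_{u\ne s,t}M_{ui}Z'(u;l).$$
Comparing products term by term shows that $a_lb_{l'}\le e^{\Theta_{n-2}}a_{l'}b_l$. Hence
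$$\Theta_n\le\tanh(\epsilon_0/2)\,\Theta_{n-2}+\frac{2\gamma^2}{n-2}.$$
Since $\tanh(\epsilon_0/2)<1$, iteration gives $\Theta_n\le C/n$. ∎

**Lemma A.3.** Let $f_1,\dots,f_n\in\mathcal K$ have empirical measure $\mu$. For $X\in\mathcal X^n$ with empirical distribution $\pi$, put
$$\Pi(X)=\frac1{n!}\sum_\sigma\prod_tf_t(x_{\sigma(t)}),\qquad p=p(\pi,\mu),\qquad h=h_{p,\mu}.$$

(i) If $\sigma$ is drawn with probability proportional to its term in $\Pi(X)$, then
$$\Pr(\sigma(t)=i)=e^{O(1/n)}\frac{f_t(x_i)}{n\,h(x_i)\langle p,f_t\rangle}.$$

(ii) The difference $\log\Pi(X)-n\Gamma(\pi,\mu)$ changes by $O(1/n)$ when one record changes, and it is $O(1)$.

*Proof.* (i) Apply Lemma A.2 to $M_{ti}=f_t(x_i)$. It gives $Z(t;i)=a_tb_ie^{O(1/n)}$, where we take $b_i\propto Z(1;i)$ with $\sum_ib_i=1$. Let $p'(x)=\sum_{i:x_i=x}b_i$. For fixed $t$, $\Pr(\sigma(t)=i)$ is proportional to $M_{ti}Z(t;i)$, so
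$$\Pr(\sigma(t)=i)=e^{O(1/n)}\,b_if_t(x_i)/\langle p',f_t\rangle .$$
Summing over $t$ gives $nb_ih_{p',\mu}(x_i)=e^{O(1/n)}$. Thus $\|S_\mu p'-\pi\|=O(1/n)$, and Lemma A.1(ii) gives $\|p'-p\|=O(1/n)$. We may therefore replace $p'$ by $p$ in both formulas, which proves (i).

(ii) Let $X'$ be obtained by changing the $i$th record from $x$ to $x'$. By (i),
$$\frac{\Pi(X')}{\Pi(X)}=\sum_t\Pr(\sigma(t)=i)\frac{f_t(x')}{f_t(x)}=e^{O(1/n)}\frac{h(x')}{h(x)}.$$
Along the segment between the two empirical distributions, $h$ changes by $O(1/n)$. By Lemma A.1(iii), $n\Gamma$ therefore changes by $\log(h(x')/h(x))+O(1/n)$. This proves the first claim.

For a dataset of $n$ identical records the difference is zero. Every dataset is at most $n$ changes away from such a dataset, which proves the second claim. ∎

### A.2 Proof of Lemma 1

Fix $R$ and records $x,x',y$. Let $u=dR_x/dR_y$ and $v=dR_{x'}/dR_y$. The pair $(u,v)$ lies in the hexagon with vertices
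$$(\gamma,\gamma),\ (\gamma,1),\ (1,1/\gamma),\ (1/\gamma,1/\gamma),\ (1/\gamma,1),\ (1,\gamma).$$
Put $c=\kappa/(\gamma-1)^2\in(0,1)$. We claim that on this hexagon
$$(u-v)^2\le\kappa+(\gamma-1)(1-c)(u+v-2).$$
By convexity and symmetry, four vertices suffice. The claim is clear at $(\gamma,\gamma)$ and is an equality at $(\gamma,1)$. At $(1,1/\gamma)$ it reads $c\ge1/\gamma$, and at $(1/\gamma,1/\gamma)$ it reads $c\ge2/(\gamma+2)$.

Since $R_yu=R_yv=1$, we obtain $R_y(u-v)^2\le\kappa$. Cauchy–Schwarz then gives $R_x\phi-R_{x'}\phi\le(\kappa\operatorname{Var}_{R_y}\phi)^{1/2}$. If $V$ is the smallest variance in (2), the sum there is at most $2k\sqrt{\kappa V}-nV\le\kappa k^2/n$.

Equality $R_y(u-v)^2=\kappa$ holds for binary randomized response with $y=x'$ when $\gamma\le2$. It holds for ternary randomized response with distinct $x,x',y$ when $\gamma\ge2$. Let both datasets contain $n-k$ copies of $y$, together with $k$ copies of $x$ in $X^0$ and of $x'$ in $X^1$. For $\phi=s(u-v)$, the sum in (2) is at least $2ks\kappa-(n-k+\gamma k)s^2\kappa$. Maximizing over $s$ finishes the proof. ∎

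### A.3 Proof of Theorem 2

For a randomizer $R$, let $Q^R=\sum_x\pi_0(x)R_x$. The *likelihood vector* of a message is $f=(dR_x/dQ^R)_{x\in\mathcal X}$. It satisfies
$$f\in\mathcal K,\qquad\langle\pi_0,f\rangle=1,\qquad\int f\,dQ^R=\mathbf 1.$$
Put $\chi_R(w)=\int\langle w,f\rangle^2dQ^R$.

Suppose that $\mu$ is supported on $\{\langle\pi_0,f\rangle=1\}$ and has mean $\mathbf 1$. By (3), the equation $DS_\mu(\pi_0)v=d$ then reads
$$v=d+\pi_0u,\qquad u=\int f\,\langle v,f\rangle\,d\mu. \tag{4}$$
By Lemma A.1(ii), it has a unique solution $v$ with sum zero, and $\|v\|$ and $\|u\|_\infty$ are $O(\alpha)$.

**Lemma A.4.** For all $u\in\mathbb R^{\mathcal X}$,
$$\chi_R(d+\pi_0u)-\langle\pi_0,u^2\rangle\le\mathcal I(R)/n .$$
Equality holds when $u$ comes from (4), with $\mu$ the law of $f$ under $Q^R$. The supremum defining $\mathcal I(R)$ is attained by some $\phi$ with $|\phi|\le C\alpha$.

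*Proof.* Put $m(x)=R_x\phi$. The sum in (2), divided by $n$, is the concave functional
$$G(\phi)=2\langle d,m\rangle-Q^R\phi^2+\langle\pi_0,m^2\rangle .$$
Take $w=d+\pi_0u$ and $\phi=\langle w,f\rangle$. Then $Q^R\phi^2=\langle w,m\rangle=\chi_R(w)$, and so
$$G(\phi)=\chi_R(w)-\langle\pi_0,u^2\rangle+\langle\pi_0,(m-u)^2\rangle .$$
This proves the inequality.

Under (4) we have $m=u$ and $|\phi|\le C\alpha$. The derivative of $G$ in any direction $\phi'$ is $2\langle d-w+\pi_0m,m'\rangle=0$, where $m'(x)=R_x\phi'$. Hence $\phi$ is a maximizer and equality holds. ∎

Now fix a shuffled $\mathcal F$-process. Write $Q_t=Q^{R^{(t)}}$, and let $f_t$ be the likelihood vector of $z_t$. Let $Q$ be the transcript law whose conditional laws are $Q_t$. Let $P_t$ be the conditional law of $z_t$ given the past under $P^0$. For another transcript law $\nu$, define $\nu_t$ in the same way.

With $[f]$ denoting a point mass, put
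$$\mu_t=\frac1n\Big(\sum_{s\le t}[f_s]+(n-t)[\mathbf 1]\Big),\qquad p_t^b=p(\pi_b,\mu_t).$$
We have $dP^b/dQ=\Pi(X^b)$. For $L=\log(dP^0/dP^1)$, Lemma A.3(ii) gives
$$L=n\Gamma(\pi_0,\mu_n)-n\Gamma(\pi_1,\mu_n)+O(\alpha), \tag{5}$$
$$\log\frac{dP^0}{dQ}=n\Gamma(\pi_0,\mu_n)+O(1)\le C. \tag{6}$$
The last inequality follows by taking $p=\pi_0$ in the minimum that defines $\Gamma$.

Given the first $t-1$ messages, the posterior law of $\sigma$ under $P^0$ is the one in Lemma A.3(i) for the rows $f_1,\dots,f_{t-1},\mathbf 1,\dots,\mathbf 1$. The next record therefore has law $e^{O(1/n)}p^0_{t-1}$, and
$$dP_t/dQ_t=e^{O(1/n)}\langle p^0_{t-1},f_t\rangle. \tag{7}$$

**Lemma A.5.** There are functions $\ell_t$ of $z_1,\dots,z_t$ and nonnegative functions $\chi_t$ of $z_1,\dots,z_{t-1}$ with the following properties. Put $V_t=\operatorname{Var}_{P_t}\ell_t$ and $r=L-\sum_t\ell_t$.

(i) $|\ell_t|\le C\alpha$, $\ P_te^{-\ell_t}=1$, and $|r|\le C\alpha$.

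(ii) On every transcript, $\sum_t\chi_t\le\mathcal I$. If every round uses the same $R$, then $\mathcal I(R)-C\alpha^2\le\sum_t\chi_t\le\mathcal I(R)$.

(iii) For every transcript law $\nu$,
$$\mathbb E_\nu|V_t-\chi_t|\le C\alpha^2\Big(\alpha+\sqrt{(1+\mathrm{KL}(\nu\|P^0))/n}\Big).$$

*Proof.* (i) Let
$$\tilde\ell_t=\log\frac{\langle p^0_{t-1},f_t\rangle}{\langle p^1_{t-1},f_t\rangle}=O(\alpha).$$
Apply Lemma A.1(iii) and (iv) on the segment from $\mu_{t-1}$ to $\mu_t$, whose direction is $([f_t]-[\mathbf 1])/n$. The increment of $n\Gamma(\pi_0,\cdot)-n\Gamma(\pi_1,\cdot)$ on this segment is $\tilde\ell_t+O(\alpha/n)$. Since $\Gamma(\pi,\mu_0)=0$, equation (5) gives $L=\sum_t\tilde\ell_t+O(\alpha)$.

The function $e^{-\tilde\ell_t}-1$ is $O(\alpha)$ and has mean zero under $\langle p^0_{t-1},f_t\rangle Q_t$. By (7), $\log P_te^{-\tilde\ell_t}=O(\alpha/n)$. So $\ell_t=\tilde\ell_t+\log P_te^{-\tilde\ell_t}$ satisfies (i).

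(ii) Obtain $\mu_t^\circ$ from $\mu_t$ by replacing each $[f_s]$ with the law of $f_s$ under $Q_s$. Let $(v_t,u_t)$ solve (4) for $\mu_t^\circ$. Define $\chi_t=\chi_{R^{(t)}}(v_{t-1})$ and
$$H_t(u)=\sum_{s\le t}\chi_{R^{(s)}}(d+\pi_0u)-n\langle\pi_0,u^2\rangle .$$
Cauchy–Schwarz gives $\chi_R(\pi_0u)\le\langle\pi_0,u^2\rangle$, so $H_t$ is concave. Because $\langle v_t,\mathbf 1\rangle=0$, equation (4) says that $u_t$ is a stationary point of $H_t$. It is therefore a maximizer, and
$$H_t(u_t)\ge H_t(u_{t-1})=H_{t-1}(u_{t-1})+\chi_t. \tag{8}$$
Since $H_0(u_0)=0$, summing and applying Lemma A.4 gives
$$\sum_t\chi_t\le H_n(u_n)\le\frac1n\sum_t\mathcal I(R^{(t)})\le\mathcal I .$$

Next, $\|\mu_t^\circ-\mu_{t-1}^\circ\|\le2/n$. By Lemma A.1(ii) and (4), $\|v_t-v_{t-1}\|$ and $\|u_t-u_{t-1}\|_\infty$ are $O(\alpha/n)$. The gap in (8) is thus at most $n\langle\pi_0,(u_t-u_{t-1})^2\rangle\le C\alpha^2/n$. If every round uses $R$, Lemma A.4 gives $H_n(u_n)=\mathcal I(R)$, which proves the second claim.

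(iii) Let $\rho=\pi_0+|d|/\alpha$, a measure of mass at most $3$. Define
$$\xi_t=\sum_x\rho(x)\left|\int f(x)\,d(\mu_t-\mu_t^\circ)\right|+\sum_{x,y}\rho(x)\rho(y)\left|\int f(x)f(y)\,d(\mu_t-\mu_t^\circ)\right|.$$
We have $\|S_{\mu_t}\pi_0-\pi_0\|\le\xi_t$. Lemma A.1(ii) gives $\|p_t^0-\pi_0\|\le C\xi_t$ and $\|p_t^0-p_t^1\|\le C\alpha$. Linearizing the identity $S_{\mu_t}p_t^0-S_{\mu_t}p_t^1=d$ at $\pi_0$ yields
$$\|DS_{\mu_t}(\pi_0)(p_t^0-p_t^1)-d\|\le C\alpha(\alpha+\xi_t).$$
By (4), $|v_t|\le C\alpha\rho$ coordinatewise. So (3) gives
$$\|DS_{\mu_t}(\pi_0)v_t-d\|=\|DS_{\mu_t-\mu_t^\circ}(\pi_0)v_t\|\le C\alpha\xi_t .$$
Inverting $DS_{\mu_t}(\pi_0)$, we obtain $\|p_t^0-p_t^1-v_t\|\le C\alpha(\alpha+\xi_t)$. Together with (7), these bounds show that
$$\tilde\ell_t=\langle v_{t-1},f_t\rangle+O\big(\alpha(\alpha+\xi_{t-1})\big),\qquad dP_t/dQ_t=1+O(\alpha+\xi_{t-1}).$$
Under $Q_t$, the variable $\langle v_{t-1},f_t\rangle=O(\alpha)$ has mean zero and variance $\chi_t$. Hence $|V_t-\chi_t|\le C\alpha^2(\alpha+\xi_{t-1})$.

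It remains to bound $\mathbb E_\nu\xi_t$. Each integral in $\xi_t$ has the form
$$\frac1n\sum_{s\le t}\big(F(f_s)-\nu_sF(f_s)\big)+\frac1n\sum_{s\le t}(\nu_s-Q_s)F(f_s),\qquad|F|\le\gamma^2 .$$
The first sum is a martingale under $\nu$, with mean absolute value $O(n^{-1/2})$. By Pinsker's inequality, Cauchy–Schwarz and the chain rule, the second has mean absolute value at most $C\sqrt{\mathrm{KL}(\nu\|Q)/n}$. Finally, (6) gives $\mathrm{KL}(\nu\|Q)\le\mathrm{KL}(\nu\|P^0)+C$. ∎

Apply Fact 2 to $\ell_t$ under $P_t$. Here $a(-1)=0$, so
$$P_t\ell_t=\frac{V_t}2+O(\alpha^3),\qquad\frac{\log P_te^{(\lambda-1)\ell_t}}{\lambda-1}=\frac{\lambda V_t}2+O(\lambda^2\alpha^3). \tag{9}$$

**Upper bound in (a).** Let $\nu\propto e^{(\lambda-1)L}P^0$ and $K=\mathrm{KL}(\nu\|P^0)$. By Fact 1,
$$0\le D^\lambda(P^0\|P^1)=\mathbb E_\nu L-\frac K{\lambda-1}. \tag{10}$$
Lemma A.5(i), (9), Pinsker's inequality and $\alpha\le n\alpha^2$ give
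$$\mathrm{KL}(P^0\|P^1)=\mathbb E_{P^0}L\le Cn\alpha^2,\qquad\mathbb E_\nu L\le Cn\alpha^2+C\alpha\sqrt{nK}.$$
Combining the second bound with (10) gives $K\le Cn\lambda^2\alpha^2$. Pinsker's inequality then gives $\|\nu-P^1\|\le C\lambda\alpha\sqrt n$.

We have $\mathbb E_{P^1}e^r=\mathbb E_{P^0}e^{-\sum_t\ell_t}=1$, so $\mathbb E_{P^1}r\le0$. Consequently,
$$\mathbb E_\nu r\le C\alpha\|\nu-P^1\|\le C\lambda\alpha^2\sqrt n .$$
Split $K$ in (10) by the chain rule, and apply Fact 1 and (9) in each round. This gives
$$D^\lambda(P^0\|P^1)\le\frac\lambda2\sum_t\mathbb E_\nu V_t+Cn\lambda^2\alpha^3+C\lambda\alpha^2\sqrt n .$$
By Lemma A.5(ii) and (iii), we conclude that
$$\epsilon_{\mathcal F}(\lambda)\le\frac{\lambda\mathcal I}2+C\lambda n\alpha^2\big(\lambda\alpha+n^{-1/2}\big). \tag{11}$$

**Lower bound in (a).** Use one randomizer $R$ in every round, and let $G=\prod_tg(z_t)$ for a test $g$. Hölder's inequality gives
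$$P^0G^\beta\le e^{\beta D^\lambda(P^0\|P^1)}(P^1G)^\beta .$$
Since $G$ is symmetric in the messages, $P^bG^s=\prod_iR_{x_i^b}g^s$. Hence
$$\Psi_\lambda\le\epsilon_{\mathcal F}(\lambda). \tag{12}$$

Now take $g=e^{\lambda\phi}$, with $\phi$ from Lemma A.4. Let $a(s)$ be the vector with entries $s^{-1}\log R_xe^{s\phi}$. The sum in (1) equals
$$n\lambda\big[\langle d,a(\lambda)\rangle-\langle\pi_0,a(\lambda)-a(\lambda-1)\rangle\big].$$
By Fact 2, the entries of $a(\lambda)$ are $R_x\phi+O(\lambda\alpha^2)$, and those of $a(\lambda)-a(\lambda-1)$ are $\frac12\operatorname{Var}_{R_x}\phi+O(\lambda\alpha^3)$. The sum is therefore $\lambda\mathcal I(R)/2+O(n\lambda^2\alpha^3)$. Taking the supremum over $R$ gives $\Psi_\lambda\ge\lambda\mathcal I/2-Cn\lambda^2\alpha^3$. With (11) and (12), this proves (a).

**Proof of (b).** We use Lindeberg's replacement method under $P^0$. Now $\alpha\le n^{-1/2}$. Put $\eta=\alpha n^{1/3}=kn^{-2/3}\le1$. Lemma A.5(iii) gives
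$$\mathbb E\sum_t|V_t-\chi_t|\le C\alpha^2\sqrt n\le C\eta^2. \tag{13}$$
Let $\tilde V_t=\min\{V_t,\chi_t\}$ and
$$Y_t=(\tilde V_t/V_t)^{1/2}(\ell_t-P_t\ell_t)+\tilde V_t/2,$$
with $Y_t=0$ if $V_t=0$. Write $Y_{\le t}=\sum_{s\le t}Y_s$. The conditional variance of $\ell_t-Y_t$ is at most $V_t-\tilde V_t$, and its conditional mean is $(V_t-\tilde V_t)/2+O(\alpha^3)$. By (13) and $|r|\le C\alpha$,
$$\mathbb E|L-Y_{\le n}|\le C\eta. \tag{14}$$

Let $\psi(y)=(1-e^{\epsilon-y})_+$, which is $1$-Lipschitz. With $Z$ standard normal, put $B(y,V)=\mathbb E\psi(y+V/2+\sqrt VZ)$. Then $B(0,V)=\delta_G(\epsilon;V)$ and $|\partial_y^3B|\le C/V$. Since $\psi''+\psi'$ is the unit mass at $\epsilon$, the derivative $\partial_VB$ is half the value of a normal density of variance $V$. Hence
$$0\le B(y,V')-B(y,V)\le C\sqrt{V'-V}\qquad(V'\ge V\ge0). \tag{15}$$

Set $U_t=\eta^2+\mathcal I-\sum_{s\le t}\tilde V_s$. It is known before round $t$, and $U_t\ge\eta^2$ by Lemma A.5(ii). Given the past, $B(y,U_{t-1})$ is the mean of $B(y+Y',U_t)$, where $Y'$ is normal with the same mean and variance as $Y_t$. Both variables have third absolute moments $O(\alpha^3)$. Taylor's formula, summed over the rounds, and (15) give
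$$\mathbb EB(Y_{\le n},U_n)=B(0,U_0)+O(n\alpha^3/\eta^2)=\delta_G(\epsilon;\mathcal I)+O(\eta).$$
By (14) and (15), the profile $\mathbb E\psi(L)$ is at most $\delta_G(\epsilon;\mathcal I)+C\eta$.

If every round uses $R$, run the same argument with $\mathcal I(R)$ in place of $\mathcal I$. Lemma A.5(ii) and (13) give $\mathbb EU_n\le C\eta^2$. Then (14) and (15) also give $\mathbb E\psi(L)\ge\delta_G(\epsilon;\mathcal I(R))-C\eta$. Taking the supremum over $R$ proves (b). ∎

### A.4 Proof of Theorem 1

The lower bound is (12). For the upper bound at large $\lambda k$, we need a uniform law of large numbers whose rate does not depend on $|\mathcal X|$. Put $\bar\pi=(\pi_0+\pi_1)/2$ and $\mathcal P=\{p\in\Delta:p\le2\gamma\bar\pi\}$. This set contains $p(\pi,\mu)$ for every $\mu$ and every $\pi$ on the segment from $\pi_0$ to $\pi_1$.

**Lemma A.6.** Let $\nu$ be a transcript law, and let $\bar\mu$ be the average over $t$ of the law of $f_t$ under $\nu_t$. Let $F(f,p)$ be either $\log\langle p,f\rangle$ or, for a fixed $x$, $f(x)/\langle p,f\rangle$. Then
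$$\mathbb E_\nu\sup_{p\in\mathcal P}\left|\int F(f,p)\,d(\mu_n-\bar\mu)\right|\le\frac C{\sqrt n}.$$

*Proof.* Work in $L^2(\bar\pi)$, with inner product $(\cdot,\cdot)$ and a standard Gaussian vector $Z$. Represent $p$ by $a=p/\bar\pi$. Then $\langle p,f\rangle=(a,f)$, the norm of $a$ is at most $2\gamma$, and the norm of $f$ is at most $\gamma$. For a function $G(f,a)$, write $G_\zeta(f,a)=\mathbb E_ZG(f,a+\zeta Z)$.

We first show that if $|G|\le b$ and $0<\zeta\le1$, then
$$\mathbb E_\nu\sup_{(a,a)\le4\gamma^2}\left|\int G_\zeta(f,a)\,d(\mu_n-\bar\mu)\right|\le\frac{Cb}{\zeta\sqrt n}. \tag{16}$$
Put $M(a)=\int G(f,a)\,d(\mu_n-\bar\mu)$. For fixed $a$, this is a sum of $n$ martingale differences, each with range at most $2b/n$. Hoeffding's lemma gives $\mathbb E_\nu e^{s|M(a)|}\le2e^{s^2b^2/(2n)}$ for $s>0$. Fact 1, applied to the laws of $a+\zeta Z$ and $\zeta Z$, gives simultaneously for all $a$ in the ball
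$$s\,\mathbb E_Z|M(a+\zeta Z)|\le\frac{2\gamma^2}{\zeta^2}+\log\mathbb E_Ze^{s|M(\zeta Z)|}.$$
Take expectations, use Jensen's inequality, and choose $s=\sqrt n/(b\zeta)$. This proves (16).

Extend $\log y$ and $1/y$ from $[1/\gamma,\gamma]$ to bounded functions on $\mathbb R$ with bounded second derivatives. This extends $F$ to all $a$, and Taylor's formula gives $|F-F_\zeta|\le C\zeta^2$. We have
$$F=F_1+\sum_{j\ge1}\big(F_{2^{-j}}-F_{2^{1-j}}\big),\qquad F_\zeta-F_{2\zeta}=(F-F_{\sqrt3\zeta})_\zeta .$$
By (16), $F_1$ contributes $O(n^{-1/2})$ and the $j$th term contributes $O(2^{-j}n^{-1/2})$. Summing proves the lemma. ∎

Let $\lambda\ge2$, fix a shuffled $\mathcal F$-process, and let $\nu$ be the law in (10).

**Step 1: replace $\mu_n$ by $\bar\mu$.** Both $\Gamma(\pi_0,\mu_n)$ and $\Gamma(\pi_0,\bar\mu)$ are minima attained in $\mathcal P$. So Lemma A.6 gives
$$\mathbb E_\nu|\Gamma(\pi_0,\mu_n)-\Gamma(\pi_0,\bar\mu)|\le C/\sqrt n. \tag{17}$$

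For the privacy loss we need an additional factor $\alpha$. Put $e(x)=\sup_{p\in\mathcal P}|h_{p,\mu_n}(x)-h_{p,\bar\mu}(x)|$. Lemma A.6 gives $\mathbb E_\nu e(x)\le C/\sqrt n$ for each $x$.

For $\pi$ between $\pi_0$ and $\pi_1$, let $p=p(\pi,\mu_n)$ and $\bar p=p(\pi,\bar\mu)$. By Lemma A.1(ii),
$$\|p-\bar p\|\le C\|S_{\bar\mu}p-S_{\mu_n}p\|\le C\langle\bar\pi,e\rangle .$$
It follows that
$$|\log h_{p,\mu_n}(x)-\log h_{\bar p,\bar\mu}(x)|\le C\big(e(x)+\langle\bar\pi,e\rangle\big).$$
Pair this with $|d|$ and integrate along the segment, using Lemma A.1(iii). With (5), this gives
$$\mathbb E_\nu L=n\,\mathbb E_\nu\big[\Gamma(\pi_0,\bar\mu)-\Gamma(\pi_1,\bar\mu)\big]+O(k/\sqrt n). \tag{18}$$

**Step 2: pass to one randomizer.** Fix a transcript. Let $\bar R\in\mathcal F$ be the uniform public mixture of the randomizers $R^{(1)},\dots,R^{(n)}$ used along it. Let $\bar\nu$ be the law that draws $t$ uniformly and then draws a message from $\nu_t$. Under $\bar\nu$, the likelihood vector of $\bar R$ has law $\bar\mu$. Put $\bar Q=Q^{\bar R}$ and
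$$J_b=\mathrm{KL}(\bar\nu\|\bar Q)-\Gamma(\pi_b,\bar\mu),\qquad b=0,1.$$
The chain rule gives $\mathrm{KL}(\nu\|Q)=n\,\mathbb E_\nu\mathrm{KL}(\bar\nu\|\bar Q)$. By (6) and (17), $\mathrm{KL}(\nu\|P^0)=n\,\mathbb E_\nu J_0+O(\sqrt n)$. Substituting this and (18) in (10) yields
$$D^\lambda(P^0\|P^1)=n\,\mathbb E_\nu\Big[J_1-\frac{J_0}\beta\Big]+O\Big(\frac{k+n/\lambda}{\sqrt n}\Big). \tag{19}$$

**Step 3: duality.** We claim that
$$J_b=\max_g\Big\{\bar\nu\log g-\sum_x\pi_b(x)\log\bar R_xg\Big\}. \tag{20}$$
Let $p=p(\pi_b,\bar\mu)$, $h=h_{p,\bar\mu}$ and
$$g_b=\frac{d\bar\nu/d\bar Q}{\langle p,f\rangle}.$$
This is a test, because $\log(d\nu/dQ)$ is bounded. We have $\bar R_xg_b=h(x)$, so the value in (20) at $g_b$ is $J_b$.

The probability measures $A_x=g_b\bar R_x/h(x)$ satisfy $\sum_x\pi_b(x)A_x=\bar\nu$. At any other test $g=g_be^\phi$, the value in (20) is therefore
$$J_b+\bar\nu\phi-\sum_x\pi_b(x)\log A_xe^\phi\le J_b,$$
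by Jensen's inequality. This proves (20).

Use (20) with $g=g_1$ for $b=1$, and with $g=g_1^\beta$ for $b=0$. The terms $\bar\nu\log g_1$ cancel, and we obtain
$$n\Big(J_1-\frac{J_0}\beta\Big)\le\sum_i\Big[\frac1\beta\log\bar R_{x_i^0}g_1^\beta-\log\bar R_{x_i^1}g_1\Big]\le\Psi_\lambda .$$
This holds on every transcript. By (19),
$$\epsilon_{\mathcal F}(\lambda)\le\Psi_\lambda+C\,\frac{k+n/\lambda}{\sqrt n}. \tag{21}$$

**Step 4: combine the two ranges.** Put $\theta=\lambda k/n$, so that $\min\{k,\lambda k^2/n\}=k\min\{1,\theta\}$.

If $\theta\le n^{-1/6}$, Theorem 2(a) gives $\epsilon_{\mathcal F}(\lambda)-\Psi_\lambda\le Ck\theta n^{-1/6}$.

If $\theta>n^{-1/6}$, the error in (21) is
$$Ck(1+1/\theta)n^{-1/2}\le2Ck\min\{1,\theta\}\,n^{-1/6}.$$
This proves Theorem 1. ∎

### A.5 Proofs of the Corollaries

**Corollary 1.** Fix $R$ and $g$ in (1). The $k$ terms in which the records may differ, and the $n-k$ terms in which they agree, can each be maximized separately. Hence the supremum of $\Psi_\lambda$ over pairs of datasets is $W_{n,k}(\lambda)$.

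It remains to compare $W_{n,k}$ with the error in Theorem 1. Choose $R,x,x'$ and an event $A$ with $R_x(A)-R_{x'}(A)=\tau>0$. Take $g=e^{s\mathbf 1_A}$. By Fact 2 and $1-\beta=1/\lambda$,
$$W_{n,k}(\lambda)\ge\sup_s\Big\{ks\tau-\frac{(k+n/\lambda)s^2}8\Big\}=\frac{2k^2\tau^2}{k+n/\lambda}\ge\tau^2\min\Big\{k,\frac{\lambda k^2}n\Big\}.$$
Let $\tau\to\tau_{\mathcal F}$ and apply Theorem 1. ∎

**Corollary 2.** By Lemma 1, the supremum of $\mathcal I$ over pairs of datasets is at most $\kappa k^2/n$ and equals $(\kappa+O(k/n))k^2/n$. Apply Theorem 2, noting from (15) that $\delta_G(\epsilon;V)$ is nondecreasing in $V$. ∎
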